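# The Statistical Price of Adversarial Robustness in Regression and Deep Unfolding

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolding networks for inverse problems are trained with the mean-squared error (MSE), often on adversarially perturbed observations. Existing bounds for these networks do not tell whether attacks make learning harder. We settle this question, at the level of exponents, for every class of bounded vector-valued predictors. If the class has entropy exponent $p$, then the sample size needed to reach excess adversarial MSE $\eta$, under the least favorable attack model, has exponent exactly $\max\{1+p/2,\,p\}$ in $1/\eta$. If $\kappa$ is the corresponding exponent without attacks, the adversarial exponent is at most $\kappa+\min\{(\kappa-2)_+,\,1/2\}$. For every $\kappa>2$, this value is attained by one-layer soft-thresholding networks under $l_2$ attacks of arbitrarily small fixed level. The upper bounds are achieved by averaging adversarially trained predictors over random halves of the sample. For the unfolding network ADMM-DAD with $L$ layers, an $N\times n$ sparsifier and $s$ samples, we obtain excess adversarial MSE $\widetilde O(NnL/s)$ against worst-case attacks, independently of the attack level and of the size of the weights.

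## 1 Introduction

A deep unfolding network (DUN) is obtained by running a few steps of an iterative solver and learning the solver's parameters from data. In compressed sensing, such a network maps an observation $y=Ax+e$ to an estimate of the signal $x$. Training it is a regression problem. If an attacker may perturb $y$, the relevant loss is the worst-case squared error.

Kouni [1] initiated the study of adversarial generalization for DUNs. For the network ADMM-DAD under the fast gradient sign method (FGSM), [1] bounds the adversarial generalization error by roughly $\sqrt{NL\log(1+\varepsilon)/s}$, where $\varepsilon$ is the attack level. Bounds of this kind estimate the complexity of the *attacked* class. When they exceed their clean counterparts, the cause may lie in the proof, in the training method, or in the problem itself. We therefore ask:

$$\textit{How many more samples does the best possible learner need when the inputs are attacked?}\tag{$\star$}$$

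For binary classification, it was recently shown that attacks cost only a constant factor [8, 9]. For the MSE, the answer is different.

**Our contributions in the context of related work.**

- We determine the adversarial sample complexity exponent of every bounded class, and the largest possible gap to the clean exponent.

  > **Theorem** (cf. Theorems 1 and 3, Corollary 2). *Suppose that about $\eta^{-\kappa}$ clean samples are needed for excess MSE $\eta$. Under any attack model, the exponent is at most $\kappa$ if $\kappa\le2$, at most $2\kappa-2$ if $2\le\kappa\le5/2$, and at most $\kappa+1/2$ if $\kappa\ge5/2$. None of these values can be lowered.*

- We show that averaging any training procedure over random halves of the sample reduces adversarial generalization to the complexity of the *clean* class, including at fast rates (Theorems 4 and 5). Earlier bounds for robust regression over general classes could be exponential in that complexity [10].

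- For ADMM-DAD, we obtain the rate $1/s$, up to logarithms, against worst-case attacks of any shape and level (Corollary 6).

All results concern sample size. We make no claim about the computational cost of adversarial training.

## 2 Related work

**Adversarial Rademacher complexity.** This quantity controls the adversarial generalization error uniformly over a class. It has been estimated for linear and shallow models [2, 3], deep networks [4, 5] and DUNs [1]. Our guarantees concern a particular averaged predictor, and they do not require the attacked class to have small complexity.

**Sample complexity of robust learning.** Schmidt et al. [6] showed that robustness can require more data within a restricted family of distributions. In the distribution-free model, Montasser, Hanneke and Srebro [7] proved that VC classes are robustly learnable, and that the learner may have to predict outside the class. Montasser [8] used bagging to make the sample complexity linear in the VC dimension. Hanneke and Shaeiri [9] then obtained the optimal rates. For real-valued classes, Attias and Hanneke [10] proved robust learnability, with bounds that involve the dual fat-shattering dimension.

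**Clean regression and averaging.** Without attacks, the upper bound $\kappa\le\max\{1+p/2,p\}$ for scalar classes is due to Rakhlin, Sridharan and Tsybakov [11]. They also give classes with $\kappa\ge p-1$. We use the offset method of [12], the star algorithm of [13], the conversion of leave-one-out bounds to high-probability bounds of [14], and the counting argument of [15].

Bagging is due to Breiman [16], and its stability is analyzed in [17]. Its use against attacks comes from [8], and the Rademacher half of Theorem 4 is best viewed as a regression counterpart of [8, 9]. To our knowledge, the fast-rate half, the lower bounds in Proposition 9(b) and (c), and the separation in Theorem 3 are new.

| Work | Class and attack | Guarantee |
|---|---|---|
| [1] | ADMM-DAD, FGSM | uniform deviation of order $s^{-1/2}$ |
| [10] | real-valued, any attack | sample size possibly exponential in the clean complexity |
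| [8, 9] | binary, any attack | clean and robust sample sizes agree |
| **Ours** | **vector-valued, MSE, any attack** | **exact exponent, and exact largest gap to the clean exponent** |

*Table 1: Guarantees for learning under attacks.*

## 3 Background and problem formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball of $\mathbb R^n$. Soft-thresholding is $\mathcal S_\tau(u)=\mathrm{sign}(u)(|u|-\tau)_+$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**An ADMM-based DUN.** Fix $A\in\mathbb R^{m\times n}$ and $\lambda,\rho>0$. Let $W\in\mathbb R^{N\times n}$, with $N\ge n$, be such that $Q=(A^TA+\rho W^TW)^{-1}$ exists. Starting from $u^0=v^0=0$, ADMM-DAD [1] computes
$$x^k=Q\big(A^Ty+\rho W^T(u^{k-1}-v^{k-1})\big),\quad u^k=\mathcal S_{\lambda/\rho}(Wx^k+v^{k-1}),\quad v^k=Wx^k+v^{k-1}-u^k.$$
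Its $L$-layer decoder is $h_W(y)=x^{L+1}$.

**Adversarial learning.** Let $\mathcal H$ be a nonempty class of maps from an arbitrary set $\mathcal Y$ to $\mathbb R^n$. An *example* is a pair $z=(U,x)$, where $x\in\mathbb R^n$ is the target and $U\subset\mathcal Y$ is the nonempty set of inputs that the attacker can produce. An $l_2$ attack has $U=\{y+\delta:\|\delta\|\le\varepsilon\}$, and a *clean* example has $U=\{y\}$. For a predictor $g:\mathcal Y\to\mathbb R^n$ and a distribution $\mathcal D$ of examples, put
$$\ell(g,z)=\sup_{y\in U}\|g(y)-x\|^2,\qquad \mathcal L(g)=\mathbb E_{z\sim\mathcal D}\,\ell(g,z).$$
The minimax excess adversarial MSE is
$$\widetilde{\mathcal E}_s=\inf_{\hat g}\sup_{\mathcal D}\Big(\mathbb E\,\mathcal L(\hat g)-\inf_{h\in\mathcal H}\mathcal L(h)\Big).$$
The learner $\hat g$ receives $s$ independent examples. It may be randomized and may predict outside $\mathcal H$. The supremum covers all attack models, and restricting it to clean examples defines $\mathcal E_s\le\widetilde{\mathcal E}_s$. The clean exponent is
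$$\kappa=\inf\{k\ge1:\ \mathcal E_s\le s^{-1/k}\text{ for all large }s\},$$
and $\widetilde\kappa$ is defined in the same way from $\widetilde{\mathcal E}_s$. Rates faster than $1/s$ are not distinguished.

**Complexity of the clean class.** Let $H(\gamma)$ be the supremum, over finitely supported probability measures $P$ on $\mathcal Y$, of the logarithm of the $\gamma$-covering number of $\mathcal H$ in $L_2(P;\mathbb R^n)$. Centers may be arbitrary $\mathbb B$-valued maps. Define
$$p=\limsup_{\gamma\to0}\frac{\log(1+H(\gamma))}{\log(1/\gamma)},\qquad r_s=\inf_{0<\alpha\le\gamma}\Big\{\alpha+\frac1{\sqrt s}\int_\alpha^\gamma\!\sqrt{H(t)}\,dt+\gamma^2+\frac{1+H(\gamma)}s\Big\}.$$
With independent uniform signs $\epsilon_i$, define also
$$\mathfrak R_s=\sup_{y_i\in\mathcal Y,\ \theta_i\in\mathbb B}\ \mathbb E\sup_{h\in\mathcal H}\frac1s\sum_{i=1}^s\epsilon_i\langle\theta_i,h(y_i)\rangle .$$
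None of these quantities involves an attack.

**Assumptions.** **(a)** Every $h\in\mathcal H$ takes values in $\mathbb B$, and targets range over $3\mathbb B$. The upper bounds use only boundedness. The lower bounds use the extra room to add noise to the targets. **(b)** As is customary, suprema and selections are assumed measurable.

## 4 Main results

The next three statements answer $(\star)$. All proofs are in Appendix B.

> **Theorem 1 (Exact adversarial exponent).** For every class $\mathcal H$ and every output dimension $n$,
> $$\widetilde\kappa=\max\Big\{1+\frac p2,\ p\Big\},\qquad \max\Big\{1+\frac p2,\ p-\frac12\Big\}\le\kappa\le\widetilde\kappa .$$

The lower bound on $\kappa$ says that $p\le\min\{2\kappa-2,\kappa+1/2\}$. Substituting this gives the following.

**Corollary 2 (Price of robustness).** *For every class,* $\ \kappa\le\widetilde\kappa\le\kappa+\min\{(\kappa-2)_+,\,1/2\}$.

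To see that this is sharp, fix $p>2$ and let $\mathcal Y$ be the ball of radius 2 in the sequence space $l_2$. Split the coordinates into blocks $I_1,I_2,\dots$ of sizes $D_l=\lceil2^{lp}\rceil$, and put $\tau_l=1/(2l)$. Consider one thresholding layer followed by a linear readout:
$$\mathcal H^{(p)}=\bigcup_{l\ge1}\mathcal H_l,\qquad \mathcal H_l=\Big\{y\mapsto\sum_{a\in I_l}w_a\,\tau_l\,\mathcal S_{\tau_l}(y_a):\ \|w\|_\infty\le2^{-l}\Big\}.$$

> **Theorem 3 (The price is attained by $l_2$ attacks).** Let $p>2$ and $0<\varepsilon\le1/4$. For $\mathcal H^{(p)}$ and all large $s$,
> $$\mathcal E_s\le C_p\log s\cdot\max\big\{s^{-2/(2+p)},\,s^{-1/(p-1/2)}\big\}.$$
> Under $l_2$ attacks of level $\varepsilon$ on unit-norm inputs, the minimax excess adversarial MSE is at least $c_{p,\varepsilon}(s\log^2s)^{-1/p}$. Moreover, $\kappa=\max\{1+p/2,p-1/2\}$ and $\widetilde\kappa=p$.

**Significance of Theorems 1 and 3.** If a class can be learned at rate $s^{-1/2}$ or faster, no attack increases its exponent. For richer classes, attacks can cost a polynomial factor for every learner, which cannot happen in binary classification. For instance, $\mathcal H^{(3)}$ needs about $\eta^{-5/2}$ clean samples and about $\eta^{-3}$ samples under attack. No class has a larger gap between its exponents.

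**The path to proving Theorem 1.** We begin with the upper bound. A *training procedure* $\mathsf A$ is any map from finite samples to $\mathcal H$. Let $\mathrm{tr}_j$ be its expected adversarial training MSE on $j$ independent examples. Its average over subsamples is
$$\bar{\mathsf A}(z_1,\dots,z_s)=2^{-s}\sum_{T\subset[s]}\mathsf A\big((z_i)_{i\in T}\big).$$

> **Theorem 4 (Averaging removes the attack from the bound).** For every $\mathsf A$ and every $\mathcal D$, with $J\sim1+\mathrm{Bin}(s,1/2)$,
> $$\mathbb E\,\mathcal L\big(\bar{\mathsf A}(z_1,\dots,z_s)\big)\le\mathbb E\,\mathrm{tr}_J+C\min\{r_s,\mathfrak R_{s+1}\}.$$
> In particular, $\widetilde{\mathcal E}_s\le Cr_s$.

**Why is Theorem 4 important?** It turns worst-case estimates for the clean class into adversarial guarantees. Consider scalar ReLU networks of depth $L$, with Frobenius norms at most $M_1,\dots,M_L$ and outputs clipped to $[-1,1]$. If attacked inputs have norm at most $R$, then [18] and contraction give $\mathfrak R_s\le CR\sqrt{L/s}\prod_jM_j$. This width-free and dimension-free bound now applies to the averaged network under any such attack.

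A second training stage gives a deviation bound.

> **Theorem 5 (High probability).** There is a learner $\hat g$, with output in the convex hull of $\mathcal H$, such that for every $\mathcal D$ and $\zeta\in(0,1)$, with probability at least $1-\zeta$,
> $$\mathcal L(\hat g)\le\inf_{h\in\mathcal H}\mathcal L(h)+C\Big(r_s+\frac{\log(2s/\zeta)}s\Big).$$

**Corollary 6 (ADMM-DAD).** *Suppose that $\|x\|\le1$. There is a learner that returns a convex combination $\hat g$ of clipped $L$-layer decoders such that, under any attack model, with probability at least $1-\zeta$,*
$$\mathcal L(\hat g)\le\inf_W\mathcal L(h_W)+C\,\frac{NnL\log(2NL)\log(2ns)+\log(1/\zeta)}s .$$
*The infimum is over all $W$ for which the decoder is defined.*

**Remark 7 (Finite ensembles).** The averages above can be sampled. Suppose that each attack set has a subset of $K$ points such that every input in the set agrees with one of them within $\iota$, simultaneously for all $h\in\mathcal H$. Replace the average by the mean of $M$ independent draws. At one point, the norm of the error has expectation at most $M^{-1/2}$ and bounded differences $2/M$. Hence the expected adversarial MSE increases by at most $C(\iota+\sqrt{\log(2K)/M})$. For $\Lambda$-Lipschitz decoders and $l_2$ attacks in $\mathbb R^m$, one can take $\log K\le m\log(1+2\Lambda\varepsilon/\iota)$.

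The lower bounds rest on the following structure. We say that $\mathcal H$ contains a *$(D,\gamma)$-cube* if there are distinct $y_1,\dots,y_D\in\mathcal Y$ and vectors $c_a,b_a$, with $c_a\pm b_a\in\mathbb B$ and $\|b_a\|\ge\gamma$, such that every $\sigma\in\{\pm1\}^D$ has some $h_\sigma\in\mathcal H$ satisfying
$$\|h_\sigma(y_a)-c_a-\sigma_ab_a\|\le\gamma/100\quad\text{for all }a .$$

**Lemma 8 (Entropy yields cubes).** *If $0<q<p$, then $\mathcal H$ contains a $(\lceil\gamma^{-q}\rceil,\gamma)$-cube for arbitrarily small $\gamma$.*

**Proposition 9 (Lower bounds).** *Suppose that $\mathcal H$ contains a $(D,\gamma)$-cube, and let $s\ge1$.*

*(a) If $s\le(D-1)/(2\gamma^2)$, then $\mathcal E_s\ge\gamma^2/3$.*

*(b) If $s\le D\sqrt\gamma/10$, then $\mathcal E_s\ge\gamma/2$.*

*(c) Let $q>2$, $\gamma\le\gamma_0(n,q)$, $D\ge\gamma^{-q}$ and $t=\lceil16\log(1/\gamma)\rceil$. If $s\le D/(2t)$, then $\widetilde{\mathcal E}_s\ge\gamma/2$.*

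**Why is Proposition 9 important?** Parts (b) and (c) explain the gap of $1/2$. On a cube, the best hypothesis beats the uninformed prediction by about $\gamma$. A clean learner can recoup this amount by memorizing inputs that recur at test time. Decoy inputs can reduce its gain to order $(s/D)^2$, so it catches up at $s\approx D\sqrt\gamma$. An attacker can steer away from memorized inputs altogether, and then almost $D$ samples are needed.

## 5 Conclusion and future work

We determined the sample complexity exponent of adversarially robust regression for every bounded class, together with its largest possible excess over the clean exponent. The optimal exponent is reached by averaging adversarially trained models. In this form, enlarging the trained model provably benefits adversarial generalization.

Three questions remain open. Theorem 1 concerns the least favorable attack model, and a characterization for each fixed attack would be finer. Our learners need worst-case adversarial training, whereas practice relies on gradient attacks. Finally, we do not claim that Corollary 6 is optimal in $N$ and $L$.

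## Appendix A. Auxiliary Theorems

The first statement is needed only for Corollary 6.

**Theorem A.1** ([19, 20]). *(i) Any $R$ real polynomials of degree at most $d\ge1$ in $k$ variables take at most $(CdR)^k$ sign patterns in $\{-,0,+\}^R$. (ii) A $[-1,1]$-valued class of pseudo-dimension at most $V\ge1$ has $L_2(P)$ covering number at most $(C/\gamma)^{CV}$, for every $P$ and every $\gamma\le1$.*

The next two lemmas are variants of arguments in [12, 13].

**Lemma A.2 (Offset chaining).** *Let $\mathcal G$ be a $\mathbb B$-valued class. For $i\le k$, let $y_i\in\mathcal Y$, $c_i\in\mathbb B$, and let $F_i:\mathbb B\to\mathbb R$ be 20-Lipschitz with $F_i(c_i)=0$. Then*
$$\mathbb E\sup_{g\in\mathcal G}\frac1k\sum_{i=1}^k\Big(\epsilon_iF_i(g(y_i))-\tfrac12\|g(y_i)-c_i\|^2\Big)\le Cr_k(\mathcal G).$$

*Proof.* Fix $\alpha\le\gamma$ and let $\|\cdot\|_k$ be the empirical $L_2$ norm. Put $\gamma_j=2^{-j}\gamma$, and let $j_*\ge0$ be the first index with $\gamma_{j_*}\le4\alpha$. Let $\pi_jg$ be a nearest point to $g$ in a minimal $\gamma_j$-cover. Write $Z(g)=k^{-1}\sum_i\epsilon_iF_i(g(y_i))$.

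We have $|Z(g)-Z(\pi_{j_*}g)|\le80\alpha$. There are at most $e^{2H(\gamma_j)}$ links $(\pi_jg,\pi_{j-1}g)$, each of length at most $3\gamma_j$. The sub-Gaussian maximal inequality gives
$$\mathbb E\sup_g\big(Z(g)-Z(\pi_0g)\big)\le80\alpha+C\sum_{j=1}^{j_*}\gamma_j\sqrt{H(\gamma_j)/k}\le80\alpha+\frac C{\sqrt k}\int_\alpha^\gamma\!\sqrt H .$$
Next, $\frac12\|g-c\|_k^2\ge\frac14\|\pi_0g-c\|_k^2-\frac12\gamma^2$. For a fixed center $f$ and $\lambda=1/800$, Hoeffding's lemma gives
$$\mathbb E\exp\Big(\lambda k\big(Z(f)-\tfrac14\|f-c\|_k^2\big)\Big)\le\exp\big((200\lambda^2-\lambda/4)k\|f-c\|_k^2\big)=1 .$$
So the expected maximum of $Z(f)-\frac14\|f-c\|_k^2$ over the $\gamma$-cover is at most $800H(\gamma)/k$. Adding the estimates proves the claim. ∎

**Lemma A.3 (Star inequality).** *Let $\mathcal P$ be a compact subset of a Euclidean space and $\varphi_1$ a point of least norm in $\mathcal P$. Let $\varphi$ have least norm in the union of the segments joining $\varphi_1$ to points of $\mathcal P$. Then $\|f\|^2-\|\varphi\|^2\ge\frac19\|f-\varphi\|^2$ for all $f\in\mathcal P$.*

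*Proof.* Put $\Delta=\|f\|^2-\|\varphi\|^2$. Comparing $\varphi$ with the midpoint of $\varphi_1$ and $f$ gives $\Delta\ge\frac14\|f-\varphi_1\|^2$. Since $\varphi$ is the projection of the origin on a segment containing $\varphi_1$, we also have $\Delta\ge\|\varphi_1\|^2-\|\varphi\|^2\ge\|\varphi_1-\varphi\|^2$. Hence $\|f-\varphi\|\le3\sqrt\Delta$. ∎

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 4

We first prove a leave-one-out inequality for a fixed sample. Let $\epsilon_1,\dots,\epsilon_k$ be independent uniform signs and $T=\{i:\epsilon_i=1\}$.

**Lemma B.1.** *Let $T\mapsto g_T$ be any map into a $\mathbb B$-valued class $\mathcal G$, and put $\bar g_i=\mathbb E[g_T\mid i\notin T]$. Let $\psi_i$ be differentiable, with $\|\nabla\psi_i\|\le9$ on $\mathbb B$ and*
$$\psi_i(a)\ge\psi_i(c)+\langle\nabla\psi_i(c),a-c\rangle+\tfrac12\|a-c\|^2\qquad(a,c\in\mathbb B).$$
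*For nonempty $U_i\subset\mathcal Y$, put $\Psi_i(g)=\sup_{y\in U_i}\psi_i(g(y))$. Then*
$$\frac1k\sum_i\Psi_i(\bar g_i)\le\frac2k\,\mathbb E\sum_{i\in T}\Psi_i(g_T)+C\min\{r_k(\mathcal G),\mathfrak R_k(\mathcal G)\}.$$

*Proof.* Fix arbitrary $y_i\in U_i$. Put $c_i=\bar g_i(y_i)$, $\theta_i=\nabla\psi_i(c_i)$ and $d_i=g_T(y_i)-c_i$. Only $d_i$ depends on $T$. The definition of $\bar g_i$ gives $\mathbb E(1-\epsilon_i)d_i=0$, so $\mathbb E(1+\epsilon_i)d_i=2\mathbb E\epsilon_id_i$. Multiply the inequality
$$\Psi_i(g_T)\ge\psi_i(c_i)+\langle\theta_i,d_i\rangle+\tfrac12\|d_i\|^2$$
by $1+\epsilon_i=2\cdot\mathbf 1_{i\in T}$ and take expectations. This yields
$$\psi_i(c_i)-2\,\mathbb E\,\mathbf 1_{i\in T}\Psi_i(g_T)\le\mathbb E\Big[-2\epsilon_i\langle\theta_i,d_i\rangle-\frac{1+\epsilon_i}2\|d_i\|^2\Big].\tag{1}$$

If we drop the quadratic term, the sum of the right-hand sides is at most $18k\,\mathfrak R_k(\mathcal G)$. If we keep it, the expression in brackets equals $\epsilon_iF_i(g_T(y_i))-\frac12\|d_i\|^2$, where
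$$F_i(a)=-2\langle\theta_i,a-c_i\rangle-\tfrac12\|a-c_i\|^2 .$$
This function is 20-Lipschitz on $\mathbb B$, so Lemma A.2 bounds the sum by $Ckr_k(\mathcal G)$. Both bounds are uniform in the points $y_i$. Taking the supremum over these points finishes the proof. ∎

Now take $k=s+1$ independent examples, $g_T=\mathsf A((z_i)_{i\in T})$ and $\psi_i(a)=\|a-x_i\|^2$. Then $\bar g_i$ is $\bar{\mathsf A}$ applied to the sample without $z_i$. Hence $\mathbb E\Psi_i(\bar g_i)=\mathbb E\,\mathcal L(\bar{\mathsf A}(z_1,\dots,z_s))$ for every $i$. The training term has expectation
$$\frac2{s+1}\sum_{j\ge1}\binom{s+1}j2^{-s-1}j\,\mathrm{tr}_j=\mathbb E\,\mathrm{tr}_J .$$
Since $r_{s+1}\le r_s$, the first claim follows. If $\mathsf A$ minimizes the adversarial training MSE to within $1/s\le r_s$, then $\mathrm{tr}_j\le\inf_h\mathcal L(h)+r_s$. This gives the second claim. ∎

Two cases will be used below. A finite class has $r_s\le(1+\log|\mathcal H|)/s$. If $H(\gamma)\le V\log(K/\gamma)$ for $\gamma\le1$, with $V\ge1$ and $K\ge2$, then the choice $\alpha=\gamma=1/s$ gives $r_s\le CV\log(Ks)/s$.

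### B.2 Proof of Theorem 5

**The training procedure.** Given examples $(z_i)_{i\in T}$, let $\mathcal P\subset[0,4]^T$ be the closure of the set of vectors $(\sqrt{\ell(h,z_i)})_{i\in T}$, $h\in\mathcal H$. Take $\varphi=(1-\theta)\varphi_1+\theta\varphi_2$ as in Lemma A.3. Choose $h_1,h_2\in\mathcal H$ whose vectors are within $1/s$ of $\varphi_1,\varphi_2$ in each coordinate. The procedure $\mathsf A$ returns $g_T=(1-\theta)h_1+\theta h_2$. All choices depend only on the multiset of examples. By the triangle inequality, $\ell(g_T,z_i)\le\varphi(i)^2+8/s$.

The outputs lie in the class $\mathcal G$ of convex combinations of two hypotheses. Covering $h_1,h_2$ and $\theta$ gives $H_{\mathcal G}(2\gamma)\le2H(\gamma)+\log(2/\gamma)$ for $\gamma\le1$. In the definition of $r_k$ we may require $\alpha\ge1/k$, at a cost of $2/k$. Consequently,
$$r_k(\mathcal G)\le C\big(r_k(\mathcal H)+\log(2k)/k\big).$$

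**A leave-one-out bound with a variance term.** Fix $h_*\in\mathcal H$ with $\mathcal L(h_*)\le\inf_h\mathcal L(h)+1/s$, and put $\ell_*(z)=\ell(h_*,z)$. The function $G(u)=u+u^2/576$ is convex, and $17/18\le G'\le19/18$ on $[-16,16]$. For $a,b\in[0,4]$ we have $(a^2-b^2)^2\le64(a-b)^2$. So Lemma A.3 gives $\sum_{i\in T}G(\varphi(i)^2-\ell_*(z_i))\le0$, and therefore
$$\sum_{i\in T}G\big(\ell(g_T,z_i)-\ell_*(z_i)\big)\le9|T|/s .$$
The functions $\psi_i(a)=G(\|a-x_i\|^2-\ell_*(z_i))$ satisfy the hypotheses of Lemma B.1. Thus every sample whose size $k$ lies in $I=\{k:s/2<k\le s\}$ satisfies
$$\frac1k\sum_iG\big(\ell(\bar g_i,z_i)-\ell_*(z_i)\big)\le\omega:=C\big(r_s+\log(2s)/s\big).\tag{2}$$

**Two martingale bounds.** Following [14], put $f_k=\bar{\mathsf A}(z_1,\dots,z_{k-1})$ and $\hat g=|I|^{-1}\sum_{k\in I}f_k$. With $\lambda=1/2000$, define
$$\Delta_k=\ell(f_k,z_k)-\ell_*(z_k),\qquad X_k=\Delta_k+\lambda\Delta_k^2,\qquad \mu_k=\mathcal L(f_k)-\mathcal L(h_*).$$
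Since $|\Delta_k|\le16$, we have $e^{\lambda X_k}\le1+\lambda(\Delta_k+3\lambda\Delta_k^2)\le1+\lambda G(\Delta_k)$.

Condition on the multiset $\{z_1,\dots,z_k\}$ and on $z_{k+1},\dots,z_s$. This determines $X_j$ for $j>k$, and leaves $z_k$ uniform in the multiset. By (2), the conditional mean of $e^{\lambda X_k}$ is at most $e^{\lambda\omega}$. Applying this for increasing $k\in I$ gives $\mathbb E\exp(\lambda\sum_IX_k)\le e^{\lambda\omega|I|}$.

In the other direction, $e^{-u-u^2}\le1-u$ for $|u|\le1/2$. Hence
$$\mathbb E\big[e^{\lambda(\mu_k-X_k)}\mid z_1,\dots,z_{k-1}\big]\le e^{\lambda\mu_k}(1-\lambda\mu_k)\le1 .$$
Two applications of Markov's inequality show that $\sum_I\mu_k\le\omega|I|+2\lambda^{-1}\log(2/\zeta)$ with probability at least $1-\zeta$. Convexity of $\mathcal L$ completes the proof. ∎

### B.3 Proof of Corollary 6

We bound the pseudo-dimension of the class $(y,j)\mapsto h_W(y)_j$ by the layerwise method of [21]. Let $\Delta(W)=\det(A^TA+\rho W^TW)>0$. Fix an input, and fix the linear piece of the threshold used by each unit before layer $k$. By Cramer's rule and induction, each coordinate of $x^k$ and of $Wx^k+v^{k-1}$ is a polynomial in $W$ of degree at most $2nk$, divided by $\Delta^k$.

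Suppose that $V\ge1$ pairs $(y,j)$ are pseudo-shattered. Given the earlier pieces, the pieces in the next layer are determined by the signs of at most $2NV$ polynomials of degree at most $2n(L+1)$. The same holds for the final comparisons. Theorem A.1(i) gives
$$2^V\le(CnLNV)^{Nn(L+1)},$$
so $V\le V_0:=CNnL\log(2NL)$.

Let $\Pi$ clip each coordinate to $[-1,1]$ and then project onto $\mathbb B$. This does not increase the distance to any $x\in\mathbb B$. Apply Theorem A.1(ii) at scale $\gamma/\sqrt n$, with $j$ uniform in $[n]$. It shows that $\{\Pi\circ h_W\}$ has $H(\gamma)\le CV_0\log(Cn/\gamma)$. Hence $r_s\le CV_0\log(2ns)/s$, and Theorem 5 applies. ∎

### B.4 Proof of Lemma 8

Choose $q<q'<p$. For arbitrarily small $\gamma$, there are a measure $P$ and $M=\lceil\exp(\gamma^{-q'})\rceil$ hypotheses with pairwise $L_2(P)$ distances greater than $6\gamma$. Any two of them differ by more than $3\gamma$ on a set of measure at least $6\gamma^2$. By a union bound, there are $k=\lceil\gamma^{-2}\log M\rceil$ points such that every pair differs by more than $3\gamma$ at one of them.

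Round the values at these points to a $\gamma/100$-net of $\mathbb B$, of size $K\le(300/\gamma)^n$, and discard repeated points. Each hypothesis becomes a word. A *split* consists of a position and two letters at distance at least $2\gamma$. There are at most $R=kK^2$ splits, and every pair of words is separated by one. A family of words *shatters* a set of splits at distinct positions if it realizes every choice of one letter per split.

We claim that any $(2R)^j$ of the words shatter at least $2^j$ sets. For $j=0$, the empty set is shattered. For $j\ge1$, pair up the words. Some split separates $(2R)^{j-1}$ of the pairs, and its two sides give two families. By induction, each family shatters at least $2^{j-1}$ sets, none of which uses the position of this split. A set shattered by both families is shattered by their union both with and without the split. This proves the claim.

At most $(2R)^D$ sets of splits have size at most $D$. So some shattered set has size
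$$D\ge\Big\lfloor\frac{\log M}{\log2R}\Big\rfloor\frac{\log2}{\log2R}.$$
Since $\log R=O_{n,q'}(\log(1/\gamma))$, this exceeds $\gamma^{-q}$ for small $\gamma$. Let $c_a$ and $b_a$ be the midpoint and the half-difference of the two letters in split $a$. This is the required cube. ∎

### B.5 Proof of Proposition 9

Put $u_a=b_a/\|b_a\|$, and note that $\|c_a\|,\|b_a\|\le1$. Replacing the prediction $c_a+\sigma_ab_a$ by $h_\sigma(y_a)$ changes a squared error by at most $0.08\gamma$. In each part, we bound the average excess MSE under a prior on $\mathcal D$.

#### B.5.1 Part (a)

Fix $\sigma_D=1$ and choose the other signs uniformly. For $a<D$, give $y_a$ mass $\pi_a=\gamma^2/((D-1)\|b_a\|^2)$, and put the remaining mass on $y_D$. The target at $y_a$ is $c_a+2\xi u_a$, where the sign $\xi$ has mean $\sigma_a\|b_a\|/2$. The regression function is $c_a+\sigma_ab_a$, so the MSE of $h_\sigma$ is within $\gamma^2/10^4$ of the Bayes error.

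For $b\le1/2$, the Kullback–Leibler divergence between signs with means $\pm b$ is at most $4b^2$. Flipping $\sigma_a$ therefore changes the law of the sample by divergence at most $s\pi_a\|b_a\|^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

For every $v$ we have $\frac12(\|v-b_a\|^2+\|v+b_a\|^2)\ge\|b_a\|^2$. So any learner exceeds the Bayes error, on average, by at least $\sum_{a<D}\pi_a\|b_a\|^2/2=\gamma^2/2$. ∎

#### B.5.2 Part (b)

Choose $\sigma$ uniformly. Independently, choose a probability vector $\nu$ from the Dirichlet law with all $D$ parameters equal to $s/D$. An example has input $y_a$ and target $c_a+2\xi u_a$. It has one of two equally likely types, which the learner does not see:

- a *signal* has $a$ uniform and $\xi=\sigma_a$;
- a *decoy* has $a\sim\nu$ and an independent uniform sign $\xi$.

Since $\mathbb E\nu_a=1/D$, the average MSE of $h_\sigma$ is at most
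$$4-\frac1D\sum_a\big(2\|b_a\|-\|b_a\|^2\big)+0.08\gamma\le4-0.9\gamma .$$

Given the training sample $S$, let $P_a$ be the probability that the test index is $a$, and let $B_a=\mathbb E[\xi\mathbf 1_{\text{index}=a}\mid S]$. Minimizing a quadratic at each input shows that every learner has conditional MSE at least
$$4-4\sum_aB_a^2/P_a .$$
Here $B_a=\mathbb E[\sigma_a\mid S]/(2D)$, which vanishes unless $a$ occurs in $S$.

Suppose that training example $i$ has value $(a,\xi)$. Condition on $\sigma$ and on the other examples with their types. By the Dirichlet predictive rule, the probability that example $i$ is a decoy with this value is at least $\frac14\cdot\frac{s/D}{2s}=\frac1{8D}$. The probability that it is a signal with this value is at most $\frac1{2D}$. Hence $\mathbb P(i\text{ is a decoy}\mid S)\ge1/5$.

Given $S$ and all types, one decoy at $a$ makes the posterior mean of $\nu_a$ at least $1/(2s)$. Thus $P_a\ge1/(20s)$ for every $a$ occurring in $S$. It follows that
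$$4\sum_aB_a^2/P_a\le20s^2/D^2\le\gamma/5 ,$$
and the average excess MSE is at least $0.7\gamma$. ∎

#### B.5.3 Part (c)

**The distribution.** All inputs in an attack set share one target, whereas the centers $c_a$ may be far apart. We therefore group centers that are almost equidistant from the target. Let
$$A_a=\big\{x:\ 2-\gamma/100\le\|x-c_a\|\le2,\ \ |\langle x-c_a,u_a\rangle|\ge1\big\}\subset3\mathbb B .$$
These sets are congruent, each is symmetric about its center, and their volume is at least $c_n\gamma$ for a constant $c_n>0$ depending only on $n$.

Let $P$ be the law of $(a,x)$ when $a$ is uniform in $[D]$ and $x$ is uniform in $A_a$. Given $x$, the index $a$ is uniform in $\mathcal N(x)=\{a:x\in A_a\}$. Moreover,
$$\theta:=\mathbb E\frac1{|\mathcal N(x)|}=\frac{\mathrm{vol}(\bigcup_aA_a)}{D\,\mathrm{vol}(A_1)}\le\frac{C_n}{\gamma D}.$$
Put $\omega=(7/8)^t+t^2\theta$. Since $q>2$, we have $\omega=o(\gamma)$ as $\gamma\to0$.

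Choose $\sigma$ uniformly. To draw an example, draw $x$ from its marginal, and then a *list* of $t$ independent uniform indices from $\mathcal N(x)$. Call $a$ *consistent* if $\sigma_a\langle x-c_a,u_a\rangle\ge1$. The set $U$ consists of the inputs $y_a$ for the consistent listed indices. If there are none, it consists of the input with the first listed index.

A consistent index satisfies $\|c_a+\sigma_ab_a-x\|^2\le4-2\|b_a\|+\|b_a\|^2\le4-\gamma$. Averaged over $\sigma$, the list has no consistent index with probability at most $2^{-t}+t^2\theta$. Hence
$$\mathbb E\,\mathcal L(h_\sigma)\le4-0.9\gamma+16\omega.\tag{3}$$

**Unseen indices are evenly spread.** Reveal to the learner the set $\mathcal O$ of all indices in the training lists, together with their signs. The other signs remain independent and uniform. Put
$$u(x)=\frac{|\mathcal N(x)\setminus\mathcal O|}{|\mathcal N(x)|},\qquad \bar u=(1-t/D)^s\ge\tfrac12 .$$
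We claim that, on average over the training sample and an independent $x$,
$$\mathbb E(u(x)-\bar u)^2\le2t\theta.\tag{4}$$

Fix $x$, and let $Z_i$ count the entries of the $i$th training list that lie in $\mathcal N(x)$. Each entry is marginally uniform in $[D]$, so $\mathbb EZ_i^2\le t\,\mathbb EZ_i=t^2|\mathcal N(x)|/D$. Deleting that list changes $u(x)$ by at most $Z_i/|\mathcal N(x)|$. The Efron–Stein inequality gives $\mathrm{Var}\,u(x)\le t/|\mathcal N(x)|$.

For the bias, let $p_a\le t/D$ be the probability that a list contains $a$. The sum $\sum_a(t/D-p_a)$ is the expected number of repeated entries in a list, which is at most $t^2\theta$. Also,
$$0\le(1-p_a)^s-\bar u\le s(t/D-p_a).$$
So the bias $\mathbb E[u(x)\mid x]-\bar u$ lies in $[0,1]$, and its mean over $x$ is at most $st^2\theta/D\le t\theta$. This proves (4).

**The attack.** Fix the training sample and the learner's predictor $g$. We may assume that $g$ takes values in $3\mathbb B$. The attacker presents the first index in the test list that is consistent and lies outside $\mathcal O$.

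Let $f(x)$ be the probability that there is no such index, over the test list and the unrevealed signs. When the index exists, symmetry makes it uniform in $\mathcal N(x)\setminus\mathcal O$. If $u(x)\ge1/4$, then $f(x)\le(7/8)^t+t^2/|\mathcal N(x)|$, where the second term accounts for repeated entries.

Put $w(x)=(1-f(x))/u(x)$ if $u(x)\ge1/4$, and $w(x)=0$ otherwise. The learner's conditional adversarial MSE is at least
$$\mathbb E_P\big[w(x)\,\mathbf 1_{a\notin\mathcal O}\,\|g(y_a)-x\|^2\big].\tag{5}$$
If $u\ge1/4$, then $1-wu=f$ and $|w-1/\bar u|\le8|u-\bar u|+4f$. If $u<1/4$, then $|u-\bar u|\ge1/4$. So (4) gives
$$\mathbb E(1-wu)\le C\omega,\qquad \mathbb E(w-1/\bar u)^2\le C\omega.\tag{6}$$

Write $v_a=g(y_a)-c_a$ and $\|g(y_a)-x\|^2=\|x-c_a\|^2+F$. Then $|F|\le8\|v_a\|$, and the symmetry of $A_a$ gives $\mathbb E_P[F\mid a]=\|v_a\|^2$. Since $1/\bar u\ge1$,
$$\mathbb E_P[w\mathbf 1_{a\notin\mathcal O}F]\ge\mathbb E_P\,\mathbf 1_{a\notin\mathcal O}\big(\|v_a\|^2-8|w-1/\bar u|\,\|v_a\|\big)\ge-16\,\mathbb E_P(w-1/\bar u)^2 .$$
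The term $\|x-c_a\|^2$ contributes at least $(4-0.04\gamma)\mathbb E_P[wu]$ to (5). By (6), the learner's average adversarial MSE is at least $4-0.04\gamma-C\omega$. Subtracting (3) gives at least $\gamma/2$ for small $\gamma$. ∎

### B.6 Proof of Theorem 1

Suppose that $p<\infty$, and let $q>p$ with $q\ne2$. Then $H(\gamma)=O(\gamma^{-q})$. In the definition of $r_s$, take $\alpha=s^{-1/q}$ and $\gamma=s^{-1/(2+q)}$. The integral term is $O(\gamma^2)$ if $q<2$, and $O(\alpha)$ if $q>2$. Hence
$$r_s=O\big(s^{-2/(2+q)}+s^{-1/q}\big).$$
Theorem 4 gives $\widetilde\kappa\le\max\{1+p/2,p\}$ as $q\downarrow p$.

For the lower bounds, the case $p=0$ holds by definition. Otherwise, let $0<q<p$ and take the cubes from Lemma 8. Apply each part of Proposition 9 with the largest permitted $s$, and let $\gamma\to0$.

- Part (a) gives $\kappa\ge1+q/2$.
- Part (b) gives $\kappa\ge q-1/2$ when $q>3/2$. For smaller $q$, this follows from $\kappa\ge1$.
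- Part (c) gives $\widetilde\kappa\ge q$ when $q>2$. For smaller $q$, this follows from part (a).

Letting $q\uparrow p$ and using $\kappa\le\widetilde\kappa$ completes the proof. ∎

### B.7 Proof of Theorem 3

Constants in this proof may depend on $p$. For a block $l$, write $\gamma=2^{-l}$, $D=D_l$ and $\Phi_a(y)=\tau_l\mathcal S_{\tau_l}(y_a)$. Since $|\Phi_a(y)|\le y_a^2/4$, we have $\|\Phi(y)\|_1\le1$ on $\mathcal Y$. Thus $\mathcal H_l$ is bounded by $2^{-l}$, and its uniform covering number at scale $\iota$ is at most $(1+1/\iota)^{D_l}$. In particular, $\mathcal H^{(p)}$ has entropy exponent at most $p$.

#### B.7.1 The clean upper bound

Put $\mathsf r=\max\{s^{-2/(2+p)},s^{-1/(p-1/2)}\}$. It suffices to use three independent samples of size $s$. From the first two, we build $O(s\log s)$ candidates, including the zero predictor. We show that for every distribution and every $l$, one candidate has expected MSE at most $\inf_{h\in\mathcal H_l}\mathcal L(h)+C\mathsf r\log s$.

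This is enough. Clip the candidates to $[-3,3]$, rescale, and apply the finite-class case of Theorem 4 to the third sample. The additional error is at most $C\log s/s$.

For $l>\log_2s$, the zero predictor is within $6/s$ of the best member of $\mathcal H_l$. If $\gamma\ge s^{-1/(2+p)}$, we use the learner of Theorem 4 for $\mathcal H_l$, whose excess MSE is at most $CD\log s/s\le C\mathsf r\log s$.

For each remaining block, put
$$\pi_a=\mathbb E|\Phi_a(y)|,\qquad \mu_a=\mathbb E[x\Phi_a(y)],\qquad q_a=\pi_a+1/s,\qquad \beta=\|\mu\|_1\le3 .$$
Every $h\in\mathcal H_l$ satisfies $\mathcal L(0)-\mathcal L(h)\le2\gamma\beta$. On the other hand, by Cauchy–Schwarz, every vector $\theta$ satisfies
$$\mathcal L(0)-\mathcal L(\langle\theta,\Phi\rangle)\ge2\langle\theta,\mu\rangle-\sum_a\pi_a\theta_a^2.\tag{7}$$

Let $\hat q_a$ be $1/s$ plus the empirical mean of $|\Phi_a|$ on the first sample. Let $\hat\mu_a$ be the empirical version of $\mu_a$ on the second. The candidates have
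$$\theta_a=\lambda\hat\mu_a/\hat q_a,\qquad \lambda\in\{0,1/s,\dots,1\}.$$
We have $\mathbb E\hat\mu_a^2\le\mu_a^2+9\pi_a/s$, and Jensen's inequality gives $\mathbb E\hat q_a^{-1}\ge q_a^{-1}$. Chernoff's bound gives
$$\mathbb E(q_a/\hat q_a)^2\le4+(1+s\pi_a)^2e^{-s\pi_a/8}\le C .$$

Put $b=\sum_a\mu_a^2/q_a$ and $v=\min\{D/s,1\}$. Then
$$\frac{\beta^2}{1+D/s}\le b\le9,\qquad \sum_a\frac{\pi_a^2}{sq_a^2}\le v .$$
So the right-hand side of (7) has expectation at least $2\lambda b-C\lambda^2(b+v)$, where we may take $C\ge1$. For the best $\lambda$ on the grid, the expected excess MSE over $\mathcal H_l$ is at most
$$2\gamma\beta-c\min\{b,b^2/v\}+C/s^2.\tag{8}$$
The last term is negligible. We maximize the rest over $\beta$, using $\gamma^{-p}\le D\le2\gamma^{-p}$.

*Case $D\ge s$.* The subtracted term is at least $c\beta^4s^2/D^2$. So (8) is at most
$$C\min\big\{\gamma,\ \gamma^{(4-2p)/3}s^{-2/3}\big\}.$$
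The first expression increases with $\gamma$ and the second decreases. They meet at $\gamma=s^{-1/(p-1/2)}$, so the bound is at most $C\mathsf r$.

*Case $D<s$.* Now $s^{-1/p}\le\gamma\le s^{-1/(2+p)}$ and $b\ge\beta^2/2$. So (8) is at most
$$C\big(\gamma^2+\gamma^{(4-p)/3}s^{-1/3}\big).$$
The first term is at most $\mathsf r$. The second is monotone in $\gamma$, with endpoint values $s^{-4/(3p)}$ and $s^{-2/(2+p)}$. Both are at most $\mathsf r$, because $p\ge2$.

#### B.7.2 The lower bound under $l_2$ attacks

Take the least $l$ with $D_l\ge6sl^2/\varepsilon^2$. Then $l\to\infty$ with $s$, and $\gamma\ge c_{p,\varepsilon}(s\log^2s)^{-1/p}$.

Choose $\sigma\in\{\pm1\}^{I_l}$ uniformly. An example is formed from a uniform sign $\xi$ and a uniform subset $K\subset I_l$ of size $l^2$:
$$y=\frac\xi l\sum_{a\in K}\sigma_ae_a,\qquad x=\xi,$$
where $e_a$ are the coordinate vectors. Let $h$ have weights $w=\gamma\sigma$. We use $\mathcal S_\tau(u)\ge u-\tau$ on $K$, and $|\Phi_a(\delta)|\le\delta_a^2/4$ outside $K$. For $\|\delta\|\le\varepsilon$, this gives
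$$\xi\,h(y+\delta)\ge\gamma\Big(\frac14-\frac\varepsilon2-\frac{\varepsilon^2}4\Big)\ge\frac\gamma{10}.$$
Since $|h|\le1$, it follows that $\mathcal L(h)\le1-\gamma/10$.

The training inputs use at most a fraction $\varepsilon^2/6$ of the coordinates in $I_l$. Put $j=\lceil\varepsilon^2l^2\rceil$. The test set $K$ contains at least $j$ used coordinates with probability at most
$$\binom{l^2}j(\varepsilon^2/6)^j\le2^{-\varepsilon^2l^2}.$$
Otherwise, the attacker can set all used coordinates to zero with a perturbation of norm at most $\varepsilon$. Given the training sample and $K$, the remaining signs $\sigma_a$ are independent and uniform. The attacked input is therefore independent of $\xi$, and any prediction has expected squared error at least 1.

The average excess adversarial MSE is thus at least $2^{-l}/10-2^{-\varepsilon^2l^2}$, which exceeds $\gamma/20$ for large $s$.

Finally, this lower bound gives $\widetilde\kappa\ge p$. The entropy exponent is at most $p$, so by Theorem 1 it equals $p$. Theorem 1 and Section B.7.1 then give $\widetilde\kappa=p$ and $\kappa=\max\{1+p/2,p-1/2\}$. ∎
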